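\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Hh}{\widehat{\mathbf{H}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\Pj}{\boldsymbol{\Pi}}
\newcommand{\Pa}{\Phi_{\mathrm{aopt}}}
\newcommand{\Pah}{\widehat{\Phi}_{\mathrm{aopt}}}
\newcommand{\Pm}{\Phi_{\mathrm{mod}}}
\newcommand{\Pmh}{\widehat{\Phi}_{\mathrm{mod}}}

\title{A sharp oversampling threshold for reusing one random sketch
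in A-optimal design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the randomized subspace iteration estimators of the A-optimal design
criterion introduced by Herman, Alexanderian, and Saibaba. Their analysis
concerns a design that is fixed in advance, whereas in computations one random
starting matrix is reused at designs that depend on it. We determine how much
oversampling makes one starting matrix accurate at all designs at once. For
target rank $k$ and $n_s\ge k$ candidate sensors there is a threshold at
$2k\log(n_s/k)/\log k$ extra columns, and the resulting sketch size is sharp to
leading order as $k\to\infty$. Above the threshold, a Gaussian matrix gives,
with high probability, an error at every design within a constant factor of
that design's spectral tail. The constant does not depend on the
discretization, the number of observation times, or the noise level. Below the
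threshold, there is a problem on which every starting matrix misses a dominant
eigenvector at some design, however many subspace iterations are used. We also
obtain explicit bounds for the Nystr\"om approximation of all nonnegative
combinations of given positive semidefinite matrices.
\end{abstract}

\noindent\textbf{Key words.} A-optimal experimental design; Randomized subspace
iteration; Parameter-dependent matrices; Nystr\"om approximation; Volume
sampling

\smallskip
\noindent\textbf{AMS subject classifications.} 62K05; 65F55; 68W20; 60B20; 41A46.

\section{Introduction}
Randomized low-rank approximations are often computed inside an optimization
loop. It is then convenient to draw the random test matrix once and keep it,
because the optimizer sees a deterministic function. However, the iterates now
depend on the test matrix. The standard error bounds, which assume that the
approximated matrix is independent of the test matrix, no longer apply to them.

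Sensor placement for Bayesian linear inverse problems is a case in point. One
attaches a weight $w_i$ to each of $n_s$ candidate sensors and solves
\begin{equation}\label{eq:oed}
 \min_{w\in[0,1]^{n_s}}\ \Phi(w)+\gamma P(w),
\end{equation}
where $P$ promotes sparsity and $\Phi$ measures posterior uncertainty. The
criterion $\Phi$ depends on $w$ through the prior-preconditioned data-misfit
Hessian $\Hm(w)=\sum_iw_i\mat P_i$, in which each $\mat P_i$ is positive
semidefinite. Herman, Alexanderian, and Saibaba~\cite{HAS} estimate the
A-optimal criterion, a modified A-optimal criterion, and their gradients by
subspace iteration on $\Hm(w)$. The starting matrix $\Om$ is Gaussian and has
$\ell=k+p$ columns, where $k$ is the target rank and $p$ the oversampling. Their
error bounds are stated for one fixed $w$, while their reweighted $\ell_1$
computations use the same $\Om$ throughout \cite[Section~6.1]{HAS}.

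This article asks how large $p$ must be for the estimators to be accurate at
\emph{every} design with the same $\Om$. Accuracy should be measured against
the discarded eigenvalues of $\Hm(w)$ at the design in question, since these can
be far smaller at a sparse design than at the initial guess. A covering
argument on $[0,1]^{n_s}$ does not give such a bound. It leads to oversampling
at least proportional to $n_s$, and to an additive error that involves the norms
of the $\mat P_i$. We show that the answer is
\begin{equation}\label{eq:pstar}
 p_*=2k\,\frac{\log(n_s/k)}{\log k}.
\end{equation}
Thus, if $n_s=k^a$, the number of columns needed is asymptotically $(2a-1)k$.

\paragraph{Related work.}
For a single matrix, Gaussian low-rank approximation is analyzed in
\cite{HMT,TYUC,EW}, the associated trace estimators in~\cite{SAI}, and operator
monotone functions of Nystr\"om approximations in~\cite{PK}. The closest work on
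reusing a test matrix is that of Kressner and Lam~\cite{KL}. They prove
quasi-optimality in the $L^2$ norm over the parameters. They also prove a
uniform bound for Lipschitz dependence on one scalar parameter; it involves the
largest tail over the interval and an additive term containing the Lipschitz
constant. Saibaba and Ipsen~\cite{SI} bound the additive error of Hutchinson's
estimator uniformly over a parameter set, with sensor placement as an
application. For parameters in a ball, their sample size is proportional to the
number of parameters. We know of no earlier uniform relative bound for general
families $\Hm(w)$ with oversampling sublinear in $n_s$, and of no matching lower
bound.

In the spectral norm the question is related to Gelfand widths. If
$\mat P_i=e_ie_i^\top$, the largest ratio of the Nystr\"om error to
$\tr\Hm(w)$ is the maximum of $\|x\|_2^2/\|x\|_1^2$ over the kernel of
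$\Om^\top$. This is the quantity studied by Kashin~\cite{Kashin} and by Garnaev
and Gluskin~\cite{GG}; see Carl and Pajor~\cite{CP} for general systems of
vectors. That theory suggests a sketch size of order $k\log(n_s/k)$. We show
that this order is correct for the spectral norm, but too large by a factor of
order $\log k$ for the design criteria.

Our proofs use volume sampling \cite{DRVW,GS} and Maurey's empirical
method~\cite{Pisier}, the latter in the manner of Oliveira's transfer
principle~\cite{Oliveira}. The use of the Cauchy--Binet formula to confine
weights to the coefficients of a convex combination is known from weighted least
squares~\cite{BT}. The fact that several directions are much harder to miss than
one has a counterpart in rank-aware sparse recovery~\cite{BD}.

\paragraph{Our approach and contributions.}
\begin{enumerate}
\item We prove that if $\ell\ge(1+\delta)(k+p_*)$ and $k$ is large, then one
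Gaussian matrix gives errors of order $\delta^{-2}$ times the spectral tail, for
both criteria and their gradients, at all designs; see
Theorem~\ref{thm:upper}. Nothing is assumed about the $\mat P_i$ beyond positive
semidefiniteness.

\item We prove that if $\ell\le(1-\delta)(k+p_*)$, then no starting matrix has
this property in general, even if it is chosen with knowledge of the problem;
see Theorem~\ref{thm:lower}. The example has one observation per sensor. If the
number of subspace iterations is bounded, the failure occurs at a binary design.
For fixed $k$ and $p$ we find the growth of the uniform error constant in $n_s$
up to one logarithm; see Theorem~\ref{thm:fixed}.

\item We give nonasymptotic uniform bounds on each eigenvalue of the Nystr\"om
residual, and on the sum of all but its largest few eigenvalues; see
Section~\ref{sec:nystrom}. The key observation is that volume sampling,
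conditioned on the number of columns taken from each sensor, does not depend on
the design.
\end{enumerate}
The bounds in the last item apply to any algorithm that repeatedly reweights a
fixed collection of positive semidefinite matrices.

\section{Preliminaries}
For a positive semidefinite matrix $\mat B$ we write
$\lambda_1(\mat B)\ge\lambda_2(\mat B)\ge\cdots$ for its eigenvalues, and we set
$\tau_k(\mat B)=\sum_{j>k}\lambda_j(\mat B)$. The Loewner order is $\preceq$,
the Euclidean and spectral norms are $\|\cdot\|$, and logarithms are natural.
Throughout, $f(x)=x/(1+x)$. This function is operator monotone on $[0,\infty)$.

\subsection{A-optimal design criteria}
We use the discretized setting of~\cite{HAS}, with $n$ parameters and $n_t$
observation times. After preconditioning by the prior and scaling by the noise,
sensor $i$ is described by a matrix $\mat F_i\in\reals^{n_t\times n}$. Put
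$\mat P_i=\mat F_i^\top\mat F_i$ and
\[
 \Hm(w)=\sum_{i=1}^{n_s}w_i\mat P_i,\qquad w\in\mathcal W=[0,1]^{n_s}.
\]
We call any list of positive semidefinite matrices
$\mat P_1,\dots,\mat P_{n_s}\in\reals^{n\times n}$ a \emph{problem}. The case
$n_t=1$ is the case in which each has rank at most one. The A-optimal criterion
and its partial derivatives are
\begin{equation}\label{eq:crit}
 \Pa(w)=-\tr\big(f(\Hm)\Z\big),\qquad
 \partial_j\Pa(w)=-\tr\big((\I+\Hm)^{-1}\mat P_j(\I+\Hm)^{-1}\Z\big),
\end{equation}
where $\Hm=\Hm(w)$, and $\Z\succeq\mat 0$ is a symmetric matrix similar to the
prior covariance. The modified A-optimal criterion $\Pm=-\tr f(\Hm)$ is the case
$\Z=\I$.

\subsection{The randomized estimators}
Let $\Om\in\reals^{n\times\ell}$ with $\ell=k+p\le n$, and let $q\ge1$ be an
integer. Let the columns of $\Q$ be an orthonormal basis for the range of
$\Hm^q\Om$, and put $\Hh=\Q\Q^\top\Hm\Q\Q^\top$. The estimators $\Pah$,
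$\widehat{\partial_j\Phi}_{\mathrm{aopt}}$, and $\Pmh$ of~\cite{HAS} result from
substituting $\Hh$ for $\Hm$ in~\eqref{eq:crit}. The bounds stated in
\cite[Theorems~3.1 and~5.1]{HAS} for their expected errors at a fixed design are
on the scale of
\[
 \varepsilon_k(w)=\sum_{j>k}f\big(\lambda_j(\Hm(w))\big)\le\tau_k(\Hm(w)),
\]
which is denoted there by $\tr f(\boldsymbol\Lambda_2)$. We take
$\varepsilon_k(w)$ as our benchmark.

\subsection{Reduction to the Nystr\"om residual}
Define
\[
 \E(w)=\Hm-\Hm\Om(\Om^\top\Hm\Om)^\dagger\Om^\top\Hm .
\]
Equivalently, $\E=\Hm^{1/2}(\I-\Pj)\Hm^{1/2}$, where $\Pj$ is the orthogonal
projector onto the range of $\Hm^{1/2}\Om$. Hence
\begin{equation}\label{eq:E}
 \mat 0\preceq\E\preceq\Hm,\qquad \Om^\top\E=\mat 0 .
\end{equation}

\begin{lemma}\label{lem:reduce}
For all $\Om$, $w$, $q\ge1$, $\Z\succeq\mat 0$, and $j$,
\[
 |\Pa-\Pah|\le\|\Z\|\tr f(\E),\qquad
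 |\partial_j\Pa-\widehat{\partial_j\Phi}_{\mathrm{aopt}}|
 \le4\|\Z\|\|\mat P_j\|\tr f(\E).
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:reduce}. \end{proof}

The proof of \cite[Theorem~3.1]{HAS} treats $f(\Hm)-f(\Hh)$ as positive
semidefinite, which is true only if the range of $\Q$ is invariant under $\Hm$.
Lemma~\ref{lem:reduce} avoids this step, and we do not use that theorem.

For a fixed design, a Gaussian $\Om$, and $p\ge2$, it is known that
$\Ex\tr\E\le(1+\frac{k}{p-1})\tau_k(\Hm)$ \cite[Theorem~4.1]{TYUC}. So
$p=\delta k$ is enough at any one design, whatever the number of sensors.

\section{The oversampling threshold}\label{sec:threshold}
In this section we state the main results. The first two theorems contain an
integer $r\ge1$. The case $r=1$ gives the threshold, and larger $r$ describes
what happens below it. In both, $p_*$ is given by~\eqref{eq:pstar}.

\subsection{Error analysis above the threshold}

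\begin{theorem}\label{thm:upper}
For every $\delta\in(0,1)$ and integer $r\ge1$ there is $k_0=k_0(\delta,r)$ with
the following property. Let $n_s\ge k\ge k_0$ and
\[
 \ell\ge(1+\delta)\Big(k+\frac{p_*}{r}\Big).
\]
Fix any problem with $n_s$ sensors, and let $\Om\in\reals^{n\times\ell}$ be
standard Gaussian. With probability at least $1-3e^{-\ell}$, simultaneously for
all $w\in\mathcal W$, $q\ge1$, $\Z\succeq\mat 0$, and $j$,
\begin{align}
 |\Pa(w)-\Pah(w)|&\le\|\Z\|\big(r-1+C\varepsilon_k(w)\big),\label{eq:obj}\\
 |\partial_j\Pa(w)-\widehat{\partial_j\Phi}_{\mathrm{aopt}}(w)|
 &\le4\|\Z\|\|\mat P_j\|\big(r-1+C\varepsilon_k(w)\big),\label{eq:grad}
\end{align}
where $C=400/\delta^2$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

No spectral gap is needed. Problems with $n_s<k$ are covered, with $p_*=0$, by
adding zero sensors. Since the bounds hold at all designs, they hold at every
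iterate of any optimization method. For example, let $r=1$, let $w^*$
solve~\eqref{eq:oed} with $\Phi=\Pa$, and suppose that a computed design $\hat w$
is at least as good as $w^*$ for the estimated objective $\Pah+\gamma P$. Two
applications of~\eqref{eq:obj} show that the exact objective at $\hat w$ exceeds
its minimum by at most $C\|\Z\|(\varepsilon_k(\hat w)+\varepsilon_k(w^*))$. Only
the tails at these two designs enter.

\subsection{Failure below the threshold}

\begin{theorem}\label{thm:lower}
For every $\delta\in(0,1)$ and integer $r\ge1$ there is $k_0=k_0(\delta,r)$ with
the following property. Let $n_s\ge k\ge k_0$ and
\[
 k\le\ell\le(1-\delta)\,\frac{k+p_*}{r}.
\]
There is a problem with $n_s$ sensors, $n_t=1$, and $n>\ell$ such that for every
$\Om\in\reals^{n\times\ell}$ some $w\in\mathcal W$ satisfies
\begin{equation}\label{eq:lower}
 \tau_k(\Hm(w))\le2k^{-\delta/8},\qquad
 \Pmh(w)-\Pm(w)\ge r\big(1-2k^{-\delta/8}\big)
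\end{equation}
for all $q\ge1$. If \eqref{eq:lower} is required only for $q\le q_0$, and $k_0$
may depend on $q_0$, then the problem can be chosen so that $w$ can always be
taken in $\{0,1\}^{n_s}$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

For $r=1$ the ratio of the error to $\varepsilon_k(w)$ is at least of order
$k^{\delta/8}$. Hence $k+p_*$ is the sharp threshold for~\eqref{eq:obj} with
$r=1$ and a bounded constant, uniformly over $n_s\ge k$. In the construction, a
dominant eigenvector of $\Hm(w)$ is exactly orthogonal to the range of $\Om$, so
a block Krylov method started from $\Om$ fails in the same way.

For $r\ge2$ the two theorems count how many directions a design can hide from
the sketch. Each hidden direction costs about one unit of $\Pm$. The two sketch
sizes $k+p_*/r$ and $(k+p_*)/r$ differ by less than $k$, so they agree to
leading order when $\log n_s/\log k\to\infty$.

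\subsection{Fixed oversampling}
In practice $p$ is often a small constant. The next result gives the cost of
this choice as the number of candidate sensors grows.

\begin{theorem}\label{thm:fixed}
Fix $k,p\ge1$. There are $c_1,c_2>0$, depending only on $k$ and $p$, such that
the following hold for all sufficiently large $n_s$.
\begin{enumerate}
\item[(a)] For every problem, a Gaussian $\Om$ satisfies
\eqref{eq:obj}--\eqref{eq:grad} for all $w,q,\Z,j$, with $r=1$ and
$C=c_1n_s^{2k/(p+1)}\log n_s$, with probability at least $0.99$.
\item[(b)] There is a problem with $n_t=1$ such that for every $\Om$ some $w$
satisfies $\varepsilon_k(w)\le c_2n_s^{-2k/(p+1)}$ and $\Pmh(w)-\Pm(w)\ge1/2$
for all $q\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:rest}. \end{proof}

\section{Uniform bounds for the Nystr\"om residual}\label{sec:nystrom}
Here we state the nonasymptotic results behind Theorem~\ref{thm:upper}. The
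problem is arbitrary, $\Om\in\reals^{n\times\ell}$ is standard Gaussian, and
$k,d,D,r,s$ are positive integers. Let
\begin{equation}\label{eq:Ld}
 L_d=\binom{n_s+d-1}{d}\le\big(e(1+n_s/d)\big)^d
\end{equation}
be the number of multisets of $d$ sensors.

\subsection{A list of subspaces that serves all designs}
The following deterministic lemma takes the place of a net of $\mathcal W$. For
a subspace $V$, let $\Pj_V^\perp$ be the orthogonal projector onto $V^\perp$.

\begin{lemma}\label{lem:list}
Let $k\le d\le D<n$. There is a list $\mathcal V$ of at most $L_d$ subspaces of
dimension $D$ with the following property. Whenever $\Hm=\Hm(w)$ has rank at
least $d$, and $\X\in\reals^{n\times r}$ satisfies $\X\X^\top\preceq\Hm$, some
$V\in\mathcal V$ satisfies
\[
 \frac{\|\Pj_V^\perp\X\|_F^2}{r}+\frac{\tr(\Pj_V^\perp\Hm)}{d+1}
 \le\rho(w):=\frac{2(D+1)\,\tau_k(\Hm)}{(D+1-d)(d+1-k)} .
\]
\end{lemma}
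\begin{proof} See Appendix~\ref{app:list}. \end{proof}

The length of the list does not depend on the ranks or the norms of the
$\mat P_i$. If $d-k$ and $D-d$ are fixed fractions of $k$, then $\rho(w)$ is of
order $\tau_k(\Hm)/k$.

\subsection{The largest eigenvalues}

\begin{theorem}\label{thm:top}
Let $k\le d\le D<\ell$, $r\le D$, and $t\ge0$. With probability at least
$1-2L_de^{-t}$, for all $w\in\mathcal W$,
\[
 \lambda_r(\E(w))\le250\,r\,\frac{\ell(\ell+t)}{(\ell-D)^2}
 \exp\Big(\frac{2t}{r(\ell-D)}\Big)\,\rho(w).
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:top}. \end{proof}

\begin{corollary}\label{cor:spec}
There is an absolute constant $C_0$ such that if
$\ell\ge6k+2k\log(1+n_s/k)$, then with probability at least $1-2e^{-\ell}$,
\[
 \|\E(w)\|\le C_0\,\tau_k(\Hm(w))/k\qquad\text{for all }w\in\mathcal W.
\]
Conversely, let $\ell\ge k$ and suppose that $K=10^{-6}(n_s/k)^{k/\ell}\ge1$.
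Then there is a problem with $n_t=1$ such that for every $\Om$ some $w$ has
$\|\E(w)\|\ge1\ge K\tau_k(\Hm(w))/k$.
\end{corollary}
\begin{proof} See Appendix~\ref{app:rest}. \end{proof}

\subsection{The remaining eigenvalues}

\begin{theorem}\label{thm:bulk}
Let $k\le d\le\ell-2$, $s\ge1$, and $t\ge0$. With probability at least
$1-L_{d+s}e^{-t}$, for all $w\in\mathcal W$,
\[
 \tau_{s-1}(\E(w))\le\frac{e\ell}{\ell-d}\exp\Big(\frac{2t}{s(\ell-d)}\Big)
 \frac{d+1}{d+1-k}\,\tau_k(\Hm(w)).
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:bulk}. \end{proof}

These results explain~\eqref{eq:pstar}. Take $d$ and $D$ slightly larger than
$k$, and $t\approx k\log(n_s/k)$. By Theorem~\ref{thm:bulk}, the union bound
costs only a constant factor once about $t/p$ eigenvalues of $\E(w)$ are set
aside. By Theorem~\ref{thm:top}, each of those few eigenvalues is at most about
$(n_s/k)^{2k/p}\tau_k/k$. They are therefore negligible when
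$(n_s/k)^{2k/p}$ is well below $k$, and $(n_s/k)^{2k/p}=k$ exactly when $p=p_*$.

\section{Conclusion}
One Gaussian starting matrix with slightly more than $k(2\log n_s/\log k-1)$
columns makes the randomized A-optimal estimators accurate on the whole design
space. In the worst case, no starting matrix with slightly fewer columns does.
When the number of candidate sensors is polynomial in the target rank, reusing
the sketch therefore costs only a constant factor in Hessian applications per
evaluation.

The constants and $k_0$ in Section~\ref{sec:threshold} have not been optimized,
and we report no numerical experiments. The lower bound is a worst case over
forward operators. It does not say that a given PDE has a bad design, or that a
given optimizer will reach one. It remains open to determine the exact threshold
for hiding $r\ge2$ directions when $\log n_s/\log k$ is bounded, and to decide
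whether the logarithm in Theorem~\ref{thm:fixed}(a) is needed.

\appendix
\section{Proofs of bounds}

\subsection{Auxiliary facts}

\paragraph{Elementary symmetric polynomials.}
For $\mat B\succeq\mat 0$ let $\mathsf e_d(\mat B)$ be the $d$th elementary
symmetric polynomial of its eigenvalues. It is monotone in the Loewner order. By
the Cauchy--Binet formula,
$\mathsf e_d(\mat A\mat A^\top)=\sum_{|S|=d}\det(\mat A_S^\top\mat A_S)$, where
$\mat A_S$ consists of the columns indexed by $S$. We also have
\begin{equation}\label{eq:esp}
 (d+1-k)\,\mathsf e_{d+1}(\mat B)\le\tau_k(\mat B)\,\mathsf e_d(\mat B)
 \quad(d\ge k),\qquad
 \tau_{s-1}(\mat B)^s\le s!\,\mathsf e_s(\mat B).
\end{equation}
The first inequality is from~\cite{GS}. Each monomial of $\mathsf e_{d+1}$ has
at least $d+1-k$ indices larger than $k$, so it occurs at least that often in
the expansion of $\tau_k\mathsf e_d$. For the second, write $s!\,\mathsf e_s$ as
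a sum over ordered tuples of distinct indices and sum out one index at a time.
Each inner sum omits at most $s-1$ eigenvalues, so it is at least $\tau_{s-1}$.

\paragraph{Types.}
Write $\mat P_i=\sum_{j\in J_i}b_jb_j^\top$ with disjoint finite index sets
$J_i$. Let $\mat A=\mat A(w)$ have the columns $\sqrt{w_i}\,b_j$ for $j\in J_i$,
so that $\Hm(w)=\mat A\mat A^\top$. The \emph{type} of an index set $S$ is
$\alpha(S)=(|S\cap J_i|)_{i\le n_s}$. Sets of size $d$ have at most $L_d$ types.
Put $v_w(S)=\det(\mat A_S^\top\mat A_S)$, and let $v(S)$ be its value at
$w=(1,\dots,1)$. With $w^\alpha=\prod_iw_i^{\alpha_i}$,
\begin{equation}\label{eq:type}
 v_w(S)=w^{\alpha(S)}v(S).
\end{equation}
Let $\Pj_S$ be the orthogonal projector onto the span of $\{b_j:j\in S\}$. If
$v_w(S)>0$, this span is the range of $\mat A_S$. Appending a column $x$ to
$\mat A_S$ gives the Gram determinant $v_w(S)\|(\I-\Pj_S)x\|^2$.

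\paragraph{Designs of low rank.}
The range of $\Hm(w)$ depends only on the support of $w$. Almost surely, a
Gaussian $\Om^\top$ is injective on each of these finitely many ranges that has
dimension at most $\ell$. By~\eqref{eq:E}, $\E(w)=\mat 0$ for all such designs.
In proving Theorems~\ref{thm:top} and~\ref{thm:bulk} we may therefore assume
that $\Hm(w)$ has rank larger than $\ell$.

\paragraph{Gaussian matrices.}
For a fixed matrix $\mat B$ and $t\ge0$, \cite[Propositions~10.1 and~10.3]{HMT}
give
\begin{equation}\label{eq:norm}
 \mathbb P\big\{\|\Om^\top\mat B\|>\|\mat B\|_F
 +\|\mat B\|(\sqrt\ell+2\sqrt t)\big\}\le e^{-2t}.
\end{equation}
We also use the law of Wilks' statistic \cite[Theorem~3.7.3]{MKB}. If
$\mat G\in\reals^{\ell\times D}$ and $\boldsymbol\Gamma\in\reals^{D\times r}$ are
independent standard Gaussian matrices and $\ell\ge D$, then
$\det(\mat G^\top\mat G)/\det(\mat G^\top\mat G
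+\boldsymbol\Gamma\boldsymbol\Gamma^\top)$ is distributed as a product of
independent $\mathrm{Beta}(\frac{\ell-D+j}2,\frac D2)$ variables,
$j=1,\dots,r$.

\begin{lemma}\label{lem:gauss}
Let $\mat G\in\reals^{\ell\times D}$ and $\mat G'\in\reals^{\ell\times r}$ be
independent standard Gaussian matrices with $\nu=\ell-D\ge1$, and put
$\xi=\det\big(\I+(\mat G^\dagger\mat G')^\top\mat G^\dagger\mat G'\big)$. Then
\[
 \Ex\,\xi^{\nu/2}\le(e\ell/\nu)^{r\nu/2}.
\]
If $r\le D$ and $\sigma$ is the $r$th smallest singular value of $\mat G$, then
$\Ex\,\sigma^{-r\nu}\le(e^2\ell/\nu^2)^{r\nu/2}$.
\end{lemma}
\begin{proof}
Let $\varphi(x)=\log\big(\Gamma(x+\frac12)/\Gamma(\frac12)\big)-x\log(x/e)$.
Then $\varphi(0)=0$, and $\varphi(x)\to\frac12\log2$ as $x\to\infty$ by
Stirling's formula. Since $(x+j+\frac12)^2>(x+j)(x+j+1)$, we have
$\varphi''(x)=\sum_{j\ge0}(x+j+\frac12)^{-2}-1/x<0$. So $\varphi$ is concave,
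nonnegative, and subadditive.

The matrix $\boldsymbol\Gamma=(\mat G^\top\mat G)^{-1/2}\mat G^\top\mat G'$ is
standard Gaussian and independent of $\mat G$, and
$\xi=\det(\I+\boldsymbol\Gamma^\top(\mat G^\top\mat G)^{-1}\boldsymbol\Gamma)$ is
the reciprocal of Wilks' statistic. The factor with $j=1$ is stochastically the
smallest. By subadditivity of $\varphi$, its moment of order $-\nu/2$ is
\[
 \frac{\Gamma(\frac12)\Gamma(\frac{\ell+1}2)}
      {\Gamma(\frac{D+1}2)\Gamma(\frac{\nu+1}2)}
 \le\Big(\frac\ell D\Big)^{D/2}\Big(\frac\ell\nu\Big)^{\nu/2}
 \le\Big(\frac{e\ell}\nu\Big)^{\nu/2}.
\]
This proves the first bound.

Let $\mat Y\in\reals^{D\times r}$ contain right singular vectors of $\mat G$ for
its $r$ smallest singular values. Then
$\xi\ge\sigma^{-2r}\det(\mat Y^\top\boldsymbol\Gamma)^2$. Given $\mat G$, the
squared determinant is distributed as a product of independent
$\chi_1^2,\dots,\chi_r^2$ variables. Each has moment of order $\nu/2$ at least
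$2^{\nu/2}\Gamma(\frac{\nu+1}2)/\Gamma(\frac12)\ge(\nu/e)^{\nu/2}$, because
$\varphi\ge0$. The second bound now follows from the first.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}
For $i\ge1$ let $\Pj_i$ be the orthogonal projector onto the range of
$\Hm^{i/2}\Om$, and put $\mat N_i=\Hm^{1/2}\Pj_i\Hm^{1/2}\preceq\Hm$. Then
$\Hm=\mat N_1+\E$ and $\Hh=\Pj_{2q}\Hm\Pj_{2q}$. The range of $\mat N_i$ lies in
that of $\Pj_{i+1}$, so
\[
 \mat N_i=\Pj_{i+1}\mat N_i\Pj_{i+1}\preceq\Pj_{i+1}\Hm\Pj_{i+1}.
\]
The last matrix has the same eigenvalues as $\mat N_{i+1}$. Hence
$\tr f(\mat N_i)$ is nondecreasing in $i$, and $\tr f(\Hh)\le\tr f(\Hm)$.
Moreover, $\mat N=\mat N_{2q-1}$ lies below both $\Hm$ and $\Hh$. Therefore
\[
 f(\Hm)-f(\Hh)=\mat B_1-\mat B_2,\qquad
 \mat B_1=f(\Hm)-f(\mat N)\succeq\mat 0,\quad
 \mat B_2=f(\Hh)-f(\mat N)\succeq\mat 0 .
\]
Since
\[
 \tr f(\Hm)=\tr\big(\mat N_1(\I+\Hm)^{-1}\big)+\tr\big(\E(\I+\Hm)^{-1}\big)
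 \le\tr f(\mat N_1)+\tr f(\E),
\]
we get $\tr\mat B_2\le\tr\mat B_1\le\tr f(\E)$. Both $\tr(\mat B_1\Z)$ and
$\tr(\mat B_2\Z)$ lie in $[0,\|\Z\|\tr f(\E)]$, which gives the first bound.

For the second, put $\mat C=(\I+\Hm)^{-1}$ and $\widehat{\mat C}=(\I+\Hh)^{-1}$.
Both have norm at most one, and $\mat C-\widehat{\mat C}=\mat B_2-\mat B_1$ has
nuclear norm at most $2\tr f(\E)$. Now use
$\mat C\mat P_j\mat C-\widehat{\mat C}\mat P_j\widehat{\mat C}
=(\mat C-\widehat{\mat C})\mat P_j\mat C
+\widehat{\mat C}\mat P_j(\mat C-\widehat{\mat C})$. \qed

\subsection{Proof of Lemma~\ref{lem:list}}\label{app:list}

\paragraph{Step 1. The list.}
Consider index sets of size $d$. For each type $\alpha$ with
$c_\alpha=\sum_{\alpha(S)=\alpha}v(S)>0$, put
\[
 \mat M_\alpha=\frac1{c_\alpha}\sum_{\alpha(S)=\alpha}v(S)\,\Pj_S .
\]
This matrix does not depend on $w$. It satisfies
$\mat 0\preceq\mat M_\alpha\preceq\I$ and $\tr\mat M_\alpha=d$. Let $V_\alpha$ be
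spanned by $D$ leading eigenvectors of $\mat M_\alpha$, and let $\mathcal V$
consist of these subspaces. Since $\lambda_{D+1}(\mat M_\alpha)\le d/(D+1)$,
\begin{equation}\label{eq:round}
 \Pj_{V_\alpha}^\perp\preceq\frac{D+1}{D+1-d}\,(\I-\mat M_\alpha).
\end{equation}

\paragraph{Step 2. Volume sampling.}
By~\eqref{eq:type}, the matrix
\[
 \overline{\mat M}=\frac1{\mathsf e_d(\Hm)}\sum_{|S|=d}v_w(S)(\I-\Pj_S)
 =\sum_\alpha\frac{w^\alpha c_\alpha}{\mathsf e_d(\Hm)}(\I-\mat M_\alpha)
\]
is a convex combination of the matrices $\I-\mat M_\alpha$. Appending each
column of $\mat A$ to each $\mat A_S$ shows that
$\tr(\overline{\mat M}\Hm)=(d+1)\mathsf e_{d+1}(\Hm)/\mathsf e_d(\Hm)$.

For any vector $x$, the Cauchy--Binet formula gives
\[
 \mathsf e_{d+1}(\Hm+\zeta xx^\top)
 =\mathsf e_{d+1}(\Hm)+\zeta\,\mathsf e_d(\Hm)\,x^\top\overline{\mat M}x
\]
for $\zeta\ge0$. Both sides are polynomials in $\zeta$, so this holds for all
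$\zeta$. If $xx^\top\preceq\Hm$, the left side is nonnegative at $\zeta=-1$.
Thus $x^\top\overline{\mat M}x\le\mathsf e_{d+1}(\Hm)/\mathsf e_d(\Hm)$.

\paragraph{Step 3. Choosing a subspace.}
The last bound applies to each column of $\X$. With~\eqref{eq:esp}, we obtain
\[
 \frac{\tr(\X^\top\overline{\mat M}\X)}r+\frac{\tr(\overline{\mat M}\Hm)}{d+1}
 \le\frac{2\tau_k(\Hm)}{d+1-k}.
\]
The left side is linear in $\overline{\mat M}$, so the same bound holds with some
$\I-\mat M_\alpha$ in its place. Now apply~\eqref{eq:round}. \qed

\subsection{Proof of Theorem~\ref{thm:top}}\label{app:top}

\paragraph{Step 1. Finitely many events.}
We may assume that $L_de^{-t}\le1$. Put $\nu=\ell-D$. For each $V\in\mathcal V$
fix an orthonormal basis $\mat U_V$, and let $\sigma_V$ be the $r$th smallest
singular value of $\Om^\top\mat U_V$. For each sensor with
$\tr(\Pj_V^\perp\mat P_i)>0$ put
$\mat R_i=\Pj_V^\perp\mat P_i\Pj_V^\perp/\tr(\Pj_V^\perp\mat P_i)$. We require
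that
\begin{align}
 \sigma_V^{-2}&\le\frac{e^2\ell}{\nu^2}\,e^{2t/(r\nu)},\label{eq:ev1}\\
 \|\Om^\top f(\mat R)^{1/2}\|^2&\le8(\ell+t)\label{eq:ev2}
\end{align}
for all $V\in\mathcal V$ and all sums
$\mat R=\mat R_{i_1}+\dots+\mat R_{i_d}$, with repetitions allowed.

By Lemma~\ref{lem:gauss} and Markov's inequality, each instance
of~\eqref{eq:ev1} fails with probability at most $e^{-t}$. We have
$\|f(\mat R)\|\le1$ and $\tr f(\mat R)\le d\le\ell$. So by~\eqref{eq:norm}, each
instance of~\eqref{eq:ev2} fails with probability at most $e^{-2t}$. The total
failure probability is at most $L_de^{-t}+L_d^2e^{-2t}\le2L_de^{-t}$. Fix an
$\Om$ for which all these inequalities hold, and fix $w$.

\paragraph{Step 2. A long vector in the kernel.}
Let $\X$ consist of $r$ leading orthonormal eigenvectors of $\E$, each multiplied
by the square root of its eigenvalue. By~\eqref{eq:E}, $\X\X^\top\preceq\Hm$ and
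$\Om^\top\X=\mat 0$. Choose $V$ by Lemma~\ref{lem:list}. Then choose a unit
vector $c\in\reals^r$ such that $\mat U_V^\top\X c$ is orthogonal to the right
singular vectors of $\Om^\top\mat U_V$ for its $r-1$ smallest singular values.

Put $x=\X c$, $z=\Pj_V^\perp x$, and $T=\tr(\Pj_V^\perp\Hm)$. Then
$xx^\top\preceq\Hm$ and $\Om^\top\mat U_V\mat U_V^\top x=-\Om^\top z$. It follows
that
\begin{equation}\label{eq:split}
 \lambda_r(\E)\le\|x\|^2\le\|z\|^2+\sigma_V^{-2}\|\Om^\top z\|^2,\qquad
 \frac{\|z\|^2}r+\frac T{d+1}\le\rho(w).
\end{equation}

\paragraph{Step 3. Sampling the sensors.}
We claim that
\begin{equation}\label{eq:maurey}
 \|\Om^\top z\|^2\le8(\ell+t)\big(\|z\|^2+2T/d\big).
\end{equation}
If $T=0$, then $z=0$. Otherwise
$zz^\top\preceq\Pj_V^\perp\Hm\Pj_V^\perp=T\sum_i\pi_i\mat R_i$ for a probability
vector $\pi$. Recall that $zz^\top\preceq\mat B\mat B^\top$ implies $z=\mat By$
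for some $\|y\|\le1$. Applying this to the block row
$\mat B=[\sqrt{T\pi_i}\,\mat R_i^{1/2}]_i$ gives vectors $y_i$ with
\[
 z=\sum_i\pi_i\mat R_i^{1/2}y_i,\qquad\sum_i\pi_i\|y_i\|^2\le T .
\]
Draw $i_1,\dots,i_d$ independently from $\pi$, and write $\Ex'$ for the
expectation over this draw. Put
\[
 z'=\frac1d\sum_{j=1}^d\mat R_{i_j}^{1/2}y_{i_j},\qquad
 \mat R=\sum_{j=1}^d\mat R_{i_j}.
\]
Then $\Ex'z'=z$. Since $\|\mat R_i\|\le1$, also $\Ex'\|z'\|^2\le\|z\|^2+T/d$.

By the polar decomposition of the block row $[\mat R_{i_j}^{1/2}]_j$, we can
write $z'=\mat R^{1/2}y'$ with $\|y'\|^2\le d^{-2}\sum_j\|y_{i_j}\|^2$. Thus
$\Ex'\|y'\|^2\le T/d$. By~\eqref{eq:ev2},
\[
 \|\Om^\top z'\|^2=\|\Om^\top f(\mat R)^{1/2}(\I+\mat R)^{1/2}y'\|^2
 \le8(\ell+t)\big(\|y'\|^2+\|z'\|^2\big).
\]
Taking $\Ex'$ and using Jensen's inequality proves~\eqref{eq:maurey}.

\paragraph{Step 4. Completing the bound.}
By~\eqref{eq:split}, $\|z\|^2\le r\rho(w)$ and $\|z\|^2+2T/d\le4r\rho(w)$. Hence
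\begin{equation}\label{eq:topdet}
 \lambda_r(\E)\le r\rho(w)\big(1+32(\ell+t)\sigma_V^{-2}\big).
\end{equation}
Insert~\eqref{eq:ev1} and use $1+32e^2\le250$. \qed

\subsection{Proof of Theorem~\ref{thm:bulk}}\label{app:bulk}

\paragraph{Step 1. Finitely many events.}
Put $\nu=\ell-d\ge2$. Call a pair of disjoint index sets $(S,S')$ admissible if
$|S|=d$, $|S'|=s$, and $v(S\cup S')>0$. Let $\mat U$ be an orthonormal basis for
the range of $\Pj_S$, and extend it to an orthonormal basis $[\mat U,\mat U']$
for the range of $\Pj_{S\cup S'}$. The matrices $\mat G=\Om^\top\mat U$ and
$\mat G'=\Om^\top\mat U'$ are independent and standard Gaussian, and almost
surely $\mat G$ has full column rank. Let $\xi_{S,S'}$ be the corresponding
variable $\xi$ of Lemma~\ref{lem:gauss}.

For each type $\beta$ that occurs, let $\bar\xi_\beta$ be the average of
$\xi_{S,S'}$ over admissible pairs with $\alpha(S\cup S')=\beta$, with weights
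proportional to $v(S\cup S')$. By Jensen's inequality,
$\Ex\,\bar\xi_\beta^{\,\nu/2}\le(e\ell/\nu)^{s\nu/2}$. So with probability at
least $1-L_{d+s}e^{-t}$,
\begin{equation}\label{eq:Xi}
 \bar\xi_\beta\le\Xi^s\quad\text{for all }\beta,\qquad\text{where }
 \Xi=\frac{e\ell}\nu\,e^{2t/(s\nu)} .
\end{equation}

\paragraph{Step 2. A structural bound.}
Fix $w$ and a set $S$ of size $d$ with $v_w(S)>0$. With $\mat U$ and $\mat G$ as
above, put $\mat K=\I-\mat U\mat G^\dagger\Om^\top$. Then $\mat K\mat U=\mat 0$,
and $\mat K\E=\E$ by~\eqref{eq:E}. Hence
$\E=\mat K\E\mat K^\top\preceq\mat K\mat A\mat A^\top\mat K^\top$, and
\[
 \mathsf e_s(\E)\le\sum_{|S'|=s}
 \det\big((\mat K\mat A_{S'})^\top\mat K\mat A_{S'}\big).
\]
A term vanishes unless $S'$ is disjoint from $S$ and $v_w(S\cup S')>0$. In that
case $\mat A_{S'}=\mat U\mat B+\mat U'\mat B'$, where $\mat B'$ is square and
$\det(\mat B')^2=v_w(S\cup S')/v_w(S)$. Thus
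$\mat K\mat A_{S'}=(\mat U'-\mat U\mat G^\dagger\mat G')\mat B'$, and the term
equals $\xi_{S,S'}\det(\mat B')^2$. We conclude that
\[
 v_w(S)\,\mathsf e_s(\E)\le\sum_{S':\,(S,S')\text{ admissible}}
 v_w(S\cup S')\,\xi_{S,S'} .
\]
This also holds trivially if $v_w(S)=0$.

\paragraph{Step 3. Summing by type.}
Sum over $S$ and group the right side by the type of $S\cup S'$. Within a group,
the factor $w^\beta$ in~\eqref{eq:type} is constant. Each set of size $d+s$
arises from $\binom{d+s}s$ pairs. So~\eqref{eq:Xi} gives
\[
 \mathsf e_d(\Hm)\,\mathsf e_s(\E)\le\Xi^s\binom{d+s}s\mathsf e_{d+s}(\Hm).
\]
Using both inequalities in~\eqref{eq:esp},
\[
 \tau_{s-1}(\E)^s\le s!\,\mathsf e_s(\E)
 \le\Xi^s\prod_{j=1}^s\frac{(d+j)\,\tau_k(\Hm)}{d+j-k}
 \le\Big(\Xi\,\frac{d+1}{d+1-k}\,\tau_k(\Hm)\Big)^s .
\]
Taking $s$th roots completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
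In this proof, implied constants and the meaning of ``large $k$'' depend only on
$\delta$ and $r$.

\paragraph{Step 1. Parameters.}
Put
\[
 m=\lfloor\delta k/8\rfloor,\quad k'=k+m,\quad d=k+2m,\quad D=k+3m,\quad
 s=\lceil\log^2k\rceil,
\]
and let $t=d\log(n_s/k)+3\ell$. For large $k$ we have $r\le s\le d$.
By~\eqref{eq:Ld}, $L_i\le(2en_s/k)^i$ for $i\ge k$. Hence $\log L_d\le t-\ell$
and $\log L_{d+s}\le2t-2\ell$. Apply Theorem~\ref{thm:top} with $t$ and
Theorem~\ref{thm:bulk} with $2t$, both with $k'$ in place of $k$. With
probability at least $1-3e^{-\ell}$, both conclusions hold.

Since $D\le(1+3\delta/8)k$, the number $\nu=\ell-D$ satisfies
$\nu\ge\delta\ell/4$ and $\nu\ge(1+\delta)p_*/r$. Also,
$2d\log(n_s/k)\le(1+\delta/4)p_*\log k$. Therefore
\[
 \frac{2t}{r\nu}\le\frac{1+\delta/4}{1+\delta}\log k+\frac{24}\delta
 \le\Big(1-\frac\delta3\Big)\log k+\frac{24}\delta .
\]
In particular, $t/\ell\le t/\nu=O(\log k)$. Finally, $m+1\ge\delta k/8$ and
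$(D+1)/(m+1)\le16/\delta$.

\paragraph{Step 2. The eigenvalues of the residual.}
With these estimates, the two theorems give, for all $w$,
\[
 \lambda_r(\E)\le O\big(k^{-\delta/3}\log k\big)\,\tau_{k'}(\Hm),\qquad
 \tau_{s-1}(\E)\le\frac{64e}{\delta^2}\,e^{O(1/\log k)}\,\tau_{k'}(\Hm).
\]
Since $f(x)\le\min\{1,x\}$ and $64e<200$, for large $k$ we obtain
\[
 \tr f(\E)\le r-1+s\lambda_r(\E)+\tau_{s-1}(\E)
 \le r-1+200\delta^{-2}\tau_{k'}(\Hm).
\]

\paragraph{Step 3. Passing to $\varepsilon_k$.}
If $\lambda_{k+m+1}(\Hm)\le1$, then $\tau_{k+m}(\Hm)\le2\varepsilon_k(w)$.
Otherwise $\varepsilon_k(w)\ge(m+1)/2$, and
\[
 \tr f(\E)\le\tr f(\Hm)\le k+\varepsilon_k(w)
 \le\Big(1+\frac{2k}{m+1}\Big)\varepsilon_k(w).
\]
In both cases $\tr f(\E)\le r-1+400\delta^{-2}\varepsilon_k(w)$. Now apply
Lemma~\ref{lem:reduce}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We first construct a small set of sensors that can make any prescribed vector an
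exact eigenvector, while keeping the Hessian close to rank $u$.

\begin{lemma}\label{lem:steer}
Let $1\le u<h$ be integers and $0<\theta\le1$. There is a set
$\mathcal A\subset\reals^h$ of at most $(1000\sqrt u)^h\theta^{-(h-u)/u}$
vectors, each of squared norm at most $2$, with the following property. For
every $x\in\reals^h$ there are weights $\omega_a\in[0,3]$ such that
$\mat B=\sum_{a\in\mathcal A}\omega_aaa^\top$ satisfies $\mat Bx=x$ and
$\tau_u(\mat B)\le\theta^2$.
\end{lemma}
\begin{proof}
Recall that a subset of the unit ball of $\reals^j$ contains an $\eta$-net of
itself with at most $(1+2/\eta)^j$ points. Put $\vartheta=\theta^{1/u}$. Let
$\mathcal Y$ be a $(\vartheta/4)$-net of the unit ball of $\reals^{h-u}$, with at
most $(9/\vartheta)^{h-u}$ points. Let $\mathcal Y_0$ consist of $0$ and a
$\frac12$-net of the unit sphere of $\reals^{h-u}$, with at most $6^{h-u}$ points
in all. The support function of $\mathcal Y_0$ is at least $\frac12$ on unit
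vectors, so its convex hull contains the ball of radius $\frac12$. Define
\[
 \mathcal A_0=\big\{(e_j,\,y+y'):\ 1\le j\le u,\
 y\in\tfrac14\vartheta^{j-1}\mathcal Y,\ y'\in\tfrac\theta2\mathcal Y_0\big\}
 \subset\reals^u\times\reals^{h-u}.
\]
Here $\|y+y'\|\le\frac34$.

Let $x_0=(1,\dots,1,0,\dots,0)$, with $u$ ones. Take a $\frac18$-net of the
sphere of radius $\sqrt u$ in $\reals^h$, with at most $(17\sqrt u)^h$ points.
For each net point, choose an orthogonal map that sends $x_0$ to it. Let
$\mathcal A$ be the union of the images of $\mathcal A_0$ under these maps. Since
$u\le54^u$,
\[
 |\mathcal A|\le(17\sqrt u)^h\,u\,(54/\vartheta)^{h-u}
 \le(1000\sqrt u)^h\theta^{-(h-u)/u}.
\]

If $x=0$, take all weights zero. Otherwise rescale $x$ to have norm $\sqrt u$ and
undo one of the orthogonal maps. It is then enough to find weights on
$\mathcal A_0$ when $x=(c,z_0)$ and $\|x-x_0\|\le\frac18$. In that case
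$c_j\in[\frac78,\frac98]$ and $\|z_0\|\le\frac18$.

Suppose that $\|z_{j-1}\|\le\vartheta^{j-1}/8$. Then we can choose
$y_j\in\frac14\vartheta^{j-1}\mathcal Y$ within $\vartheta^j/16$ of
$z_{j-1}/c_j$, and $z_j=z_{j-1}-c_jy_j$ has norm at most $\vartheta^j/8$. After
$u$ steps,
\[
 x=\sum_{j<u}c_j(e_j,y_j)+c_u(e_u,\,y_u+z_u/c_u),\qquad
 \|z_u/c_u\|\le\theta/4 .
\]
The vector $z_u/c_u$ is a convex combination of points of
$\frac\theta2\mathcal Y_0$. Hence $x=\sum_{a\in\mathcal A_0}\kappa_aa$ with
$\kappa_a\ge0$. The coefficient of $(e_j,y_j)$ is $c_j$ for $j<u$. The other
nonzero coefficients sum to $c_u$ and belong to vectors within $\theta/2$ of
$(e_u,y_u)$.

Every $a\in\mathcal A_0$ has $a^\top x\ge\frac78-\frac3{32}>\frac12$. Put
$\omega_a=\kappa_a/(a^\top x)\in[0,3]$. Then $\mat Bx=\sum_a\kappa_aa=x$. Let $V$
be the span of the $u$ vectors $(e_j,y_j)$. Then
\[
 \tau_u(\mat B)\le\tr(\Pj_V^\perp\mat B)\le2c_u(\theta/2)^2\le\theta^2. \qedhere
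\]
\end{proof}

We now prove the theorem.

\paragraph{Step 0. Hidden eigenvectors.}
Suppose that $\X$ has $r$ orthonormal columns, $\Hm\X=\lambda'\X$, and
$\Om^\top\X=\mat 0$. Then $\X^\top\Hm^q\Om=\mat 0$ for all $q$. So
$\X^\top\Q=\mat 0$ and $\E\X=\lambda'\X$. Write
$\Hm=\Hm_0+\lambda'\X\X^\top$, where $\Hm_0\succeq\mat 0$ and $\Hm_0\X=\mat 0$.
By interlacing, $\tr f(\Hh)=\tr f(\Q^\top\Hm_0\Q)\le\tr f(\Hm_0)$. Therefore
\begin{equation}\label{eq:hidden}
 \Pmh-\Pm=\tr f(\Hm)-\tr f(\Hh)\ge rf(\lambda').
\end{equation}

\paragraph{Step 1. Parameters.}
Put $\chi=2\log_kn_s-1\ge1$, so that $k+p_*=\chi k$. Let
\[
 u=\lceil4/\delta\rceil,\quad b=\Big\lfloor\frac k{ru}\Big\rfloor,\quad
 h=\lfloor\ell/b\rfloor+1,\quad\lambda=k^{\delta/8},\quad
 \theta^2=k^{-1-\delta/4}.
\]
Then $bh>\ell$, and $h>u$ because $\ell\ge k$. Since $bu\ge k/r-u$, for large $k$
the ratio $g=h/u$ satisfies
\[
 g\le\frac{(1-\delta)\chi}{1-ru/k}+\frac1u\le\Big(1-\frac\delta2\Big)\chi .
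\]
Let $M=k(1000\sqrt u)^h\theta^{-(g-1)}$. For large $k$,
\[
 2\log_kM-1=1+\frac{2gu\log(1000\sqrt u)}{\log k}+\Big(1+\frac\delta4\Big)(g-1)
 \le\Big(1+\frac\delta2\Big)g\le\Big(1-\frac{\delta^2}4\Big)\chi .
\]
As $\chi\ge\log_kn_s$, this gives $M\le n_s^{1-\delta^2/8}$.

\paragraph{Step 2. The problem.}
Let $n=rbh$, and note that $\ell<n\le kh\le M$. Divide the coordinates into $r$
groups, each made of $b$ blocks of size $h$. In each block, place a sensor
$3\lambda aa^\top$ for every $a$ in the set $\mathcal A$ of
Lemma~\ref{lem:steer}. Add the $n$ sensors $\mu e_ie_i^\top$, where
$\mu=1/(n\lambda)$. For large $k$ this uses at most $2M\le n_s$ sensors. Let the
remaining sensors be zero.

\paragraph{Step 3. The design.}
Let $\Om$ be arbitrary. Since $bh>\ell$, each group supports a unit vector in the
kernel of $\Om^\top$. These vectors form a matrix $\X$ with $r$ orthonormal
columns. In each block, apply Lemma~\ref{lem:steer} to the part of its group's
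vector that lies in the block, and use the weights $\omega_a/3$. Give weight one
to the sensors $\mu e_ie_i^\top$.

Then $\Hm-\mu\I$ is block diagonal, with $rb$ blocks of the form
$\lambda\mat B$, and $\Hm\X=(\lambda+\mu)\X$. Since $rbu\le k$,
\[
 \tau_k(\Hm)\le n\mu+rb\lambda\theta^2\le2/\lambda .
\]
By~\eqref{eq:hidden}, the error is at least $r(1-1/\lambda)$ for every $q$. This
proves~\eqref{eq:lower}.

\paragraph{Step 4. Binary designs.}
Replace each sensor $3\lambda aa^\top$ by the $J$ sensors
$2^{-i}\,3\lambda aa^\top$, $i=1,\dots,J$. Truncating the binary expansions of the
weights in Step~3 gives a binary design whose Hessian $\Hm'$ satisfies
\[
 \mu\I\preceq\Hm'\preceq\Hm,\qquad \eta:=\tr(\Hm-\Hm')\le6\lambda M2^{-J}.
\]
In particular, $\tau_k(\Hm')\le2/\lambda$. For $y$ in the range of $\Om$,
\[
 \|\X^\top(\Hm')^qy\|=\|\X^\top((\Hm')^q-\Hm^q)y\|\le q\eta\|\Hm\|^{q-1}\|y\|,
 \qquad\|(\Hm')^qy\|\ge\mu^q\|y\| .
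\]
So the basis $\Q'$ computed from $\Hm'$ satisfies
$\|\X^\top\Q'\|\le\eta':=q\eta\|\Hm\|^{q-1}\mu^{-q}$. Since $f$ is increasing and
$1$-Lipschitz,
\[
 \tr f(\Q'^\top\Hm'\Q')\le\tr f(\Q'^\top\Hm\Q')
 \le\tr f(\Hm_0)+r(\lambda+\mu)\eta'^2,\qquad
 \tr f(\Hm')\ge\tr f(\Hm)-\eta .
\]
The error at the binary design is therefore at least
$r(1-1/\lambda)-\eta-r(\lambda+\mu)\eta'^2$.

The quantities $\lambda$, $M$, $\|\Hm\|$, and $1/\mu$ are bounded by a fixed
power of $n_s$. Hence some $J=O(q_0\log n_s)$, independent of $\Om$, makes the
last two terms sum to at most $r/\lambda$ for all $q\le q_0$. The problem now has
at most $(J+1)M$ nonzero sensors. By Step~1, this is at most $n_s$ for large $k$.
\qed

\subsection{Proofs of Theorem~\ref{thm:fixed} and Corollary~\ref{cor:spec}}
\label{app:rest}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Implied constants depend only on $k$ and $p$.

For (a), follow Appendix~\ref{app:top} with $r=1$, $d=D=k$, and $t=\log L_k+5$,
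noting that $L_k\le n_s^k$. The bounds~\eqref{eq:ev2} fail with total probability
at most $e^{-10}$. We replace~\eqref{eq:ev1} as follows. The matrix
$\mat G=\Om^\top\mat U_V$ satisfies
$\sigma_V^{-2}\le\tr(\mat G^\top\mat G)^{-1}$, and each diagonal entry of
$(\mat G^\top\mat G)^{-1}$ is the reciprocal of a $\chi^2_{p+1}$ variable. So
$\mathbb P\{\sigma_V^{-2}>y\}=O(y^{-(p+1)/2})$. By a union bound,
$\max_V\sigma_V^{-2}=O(n_s^{2k/(p+1)})$ with probability at least $0.995$.
Now~\eqref{eq:topdet} and~\eqref{eq:E} give
\[
 \tr f(\E)\le k\|\E\|+\tau_k(\Hm)\le O\big(n_s^{2k/(p+1)}\log n_s\big)\tau_k(\Hm).
\]
Conclude by the case distinction in Step~3 of Appendix~\ref{app:upper}, with
$m=0$, and by Lemma~\ref{lem:reduce}.

For (b), apply Lemma~\ref{lem:steer} with $u=k$ and $h=n=\ell+1$. Choose $\theta$
by $(1000\sqrt k)^{h}\theta^{-(p+1)/k}=n_s$, so that $\theta\le1$ for large
$n_s$. Take the sensors $3aa^\top$, padded with zero sensors. Let $x$ be a unit
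vector in the kernel of $\Om^\top$. The resulting design has
$\varepsilon_k(w)\le\theta^2=O(n_s^{-2k/(p+1)})$. By~\eqref{eq:hidden}, the error
is at least $f(1)=1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spec}]
Apply Theorem~\ref{thm:top} with $r=1$, $d=2k$, $D=3k$, and $t=2\ell$.
By~\eqref{eq:Ld}, $\log L_d\le\ell$. Moreover, $\ell-D\ge\ell/2$ and
$\rho(w)\le6\tau_k(\Hm)/k$. This proves the first statement.

For the converse, apply Lemma~\ref{lem:steer} with $u=1$,
$h=\lfloor\ell/k\rfloor+1\le2\ell/k$, and $\theta^2=1/K$. Place the sensors
$3aa^\top$ in each of $k$ blocks of size $h$. Their number is at most
$k(1000/\theta)^h=k(n_s/k)^{hk/(2\ell)}\le n_s$. Since $kh>\ell$, there is a unit
vector $x$ in the kernel of $\Om^\top$. Applying the lemma in each block gives a
design with $\Hm x=x$ and $\tau_k(\Hm)\le k/K$. By Step~0 of
Appendix~\ref{app:lower}, $\E x=x$.
\end{proof}

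\end{document}
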